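# Dvoretzky–Milman Property and Benign Overfitting of the Minimum $\ell_q$-norm Interpolant via Moments of One-Dimensional Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of the minimum $\ell_q$-norm interpolant by feature space decomposition needs the design matrix to embed $\ell_2^N$ isomorphically into $\ell_{q'}$. This Dvoretzky–Milman property was recently established under convex concentration, for independent coordinates, and under log-concavity. We show that no such structure is needed. Let $1<q<\infty$ and suppose that the one-dimensional marginals of the features satisfy an $L_{4+\varepsilon}$–$L_2$ norm equivalence. Then, up to a constant multiple of the Gaussian Dvoretzky dimension and with high probability, the property holds if and only if it holds for the square function, which depends only on the absolute values of the entries. The covariance is arbitrary, no logarithm is lost, and the exponent $4$ is sharp for every $q$. We deduce benign overfitting for dependent, heavy-tailed features. The upper estimate needs only $2+\varepsilon$ moments, extends to all 2-smooth spaces, and contains Bourgain's $\Lambda(p)$ theorem.

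## 1. Introduction

An over-parametrized linear model can fit noisy data exactly and still predict well [BLLT]. A basic question about this *benign overfitting* is how much it depends on the distribution of the features.

We observe $N$ independent copies of $(X,\langle X,\beta^*\rangle+\xi)$. Here $X\in\mathbb R^p$ is centered with covariance $\Sigma$, and $\xi$ is an independent centered noise with variance $\sigma_\xi^2$. Writing $\mathbb X$ for the design matrix and $y$ for the responses, we study
$$\hat\beta=\operatorname{argmin}\{\|\beta\|_q:\ \mathbb X\beta=y\},\qquad 1<q<\infty .$$
Throughout, $r=q'=q/(q-1)$.

**Literature review.** For $q\neq2$, Gaussian designs were treated in [KZSS, DRSY], and designs with independent sub-Gaussian coordinates in [KB, BaS]. Adamczak, Lecué, Shang and Strzelecka [ALSS] split the features into an estimation block $J$ and a noise absorption block $J^c$. On the second block they use the event
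$$\Omega_{\rm DM}(K)=\big\{K^{-1}\ell_*\le\|\mathbb X_{J^c}^\top\lambda\|_r\le K\ell_*\ \text{ for all }\lambda\in S^{N-1}\big\},$$
where $\ell_*=\mathbb E\|G_{J^c}\|_r$ and $G\sim\mathcal N(0,\Sigma)$. They show that it is likely in three scenarios, by three different arguments. Each argument uses the joint law of the coordinates of $X$.

**The square function.** Let $\Omega_{\rm sq}(K)$ be defined like $\Omega_{\rm DM}(K)$, with $\|\mathbb X_{J^c}^\top\lambda\|_r$ replaced by
$$\Big(\sum_{j\in J^c}\Big(\sum_{i\le N}\lambda_i^2\,\mathbb X_{ij}^2\Big)^{r/2}\Big)^{1/r}.$$
Averaging over the signs of the $\lambda_i$, Khintchine's inequality gives
$$\Omega_{\rm DM}(K)\subset\Omega_{\rm sq}(C_rK).\tag{1.1}$$
The event $\Omega_{\rm sq}$ ignores all cancellation. It does not distinguish a matrix of independent signs from a matrix of ones. We ask:

*Can (1.1) be reversed with high probability, knowing only a moment bound on the variables $\langle X,t\rangle$? If so, how many moments are needed?*

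**Our contributions.**

*A characterization of the Dvoretzky–Milman property.* The inclusion can be reversed under $4+\varepsilon$ moments, for every $1<q<\infty$ (Theorem 2.2). Four moments do not suffice (Proposition 2.4).

*Benign overfitting for dependent features.* We obtain sufficient conditions under marginal moment bounds (Theorem 2.5). For symmetric noise, the two blocks may depend on each other arbitrarily. All the features may even be functions of one scalar input.

*Estimates in general normed spaces.* We bound the operator norm of a matrix with independent columns in any 2-smooth space (Theorem 4.1). We bound its minimum on the sphere in any 2-convex space (Theorem 4.5).

**Structure of the paper.** Section 2 states the main results. Section 3 derives the statistical theorem from the geometric one, which is proved in Section 4. The appendix treats the examples.

**Notation.** For $I\subset[N]$, the vector $\lambda_I$ equals $\lambda$ on $I$ and zero elsewhere, and $B_2^I$ is the Euclidean unit ball of $\mathbb R^I$. Powers and products of vectors are taken coordinatewise. Normed spaces are real and finite-dimensional. For $x\in E$, we let $t_x\in B_{E^*}$ be a Borel choice of a functional with $t_x(x)=\|x\|$.

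The space $E$ is *2-smooth with constant $S$*, respectively *2-convex with constant $D\ge1$*, if for all $x,h\in E$
$$\tfrac12(\|x+h\|^2+\|x-h\|^2)\le\|x\|^2+S^2\|h\|^2,\qquad\text{respectively}\qquad\tfrac12(\|x+h\|^2+\|x-h\|^2)\ge\|x\|^2+D^{-2}\|h\|^2.$$
By [BCL], $L_r$ is 2-smooth with $S^2=r-1$ for $r\ge2$, and 2-convex with $D^{-2}=r-1$ for $1<r\le2$.

## 2. Main results under marginal moment assumptions

**Assumption 2.1.** $X_1,\dots,X_N$ are independent random vectors in a normed space $E$, and $\mathbb E|t(X_i)|^\alpha\le\sigma^\alpha$ for all $i$ and all $t\in B_{E^*}$.

We write $\Gamma\lambda=\sum_i\lambda_iX_i$, and $\|\Gamma\|$ for the norm of $\Gamma:\ell_2^N\to E$. When $E=\ell_r^m$, we set
$$\operatorname{sq}(\lambda)=\Big\|\Big(\sum_i\lambda_i^2X_i^2\Big)^{1/2}\Big\|_r .$$

**Theorem 2.2.** *Let $1<r<\infty$, $\alpha>4$ and $K\ge1$. There are $c,C>0$, depending only on $r,\alpha,K$, with the following property. Grant Assumption 2.1 in $E=\ell_r^m$, and let $\ell>0$ satisfy $\sigma\sqrt N\le c\ell$. Then, outside an event of probability at most $CN^{-c}$,*
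$$\ell\le\operatorname{sq}(\lambda)\le K\ell\ \text{ on }S^{N-1}\qquad\Longrightarrow\qquad c\ell\le\|\Gamma\lambda\|_r\le C\ell\ \text{ on }S^{N-1}.$$

In the regression model, define
$$d_\alpha=\ell_*^2\Big/\sup\big\{\|\langle X,t\rangle\|_{L_\alpha}^2:\ t\in\mathbb R^{J^c},\ \|t\|_q\le1\big\}.$$
The Gaussian Dvoretzky dimension is $d_*=d_2\ge d_\alpha$. We have $d_\alpha\ge d_*/L^2$ whenever
$$\|\langle X,t\rangle\|_{L_\alpha}\le L\|\langle X,t\rangle\|_{L_2}\tag{2.1}$$
holds for all $t\in\mathbb R^{J^c}$. Theorem 2.2, applied with $\ell=\ell_*/K$ and with $K^2$ in place of $K$, reverses (1.1).

**Corollary 2.3.** *Let $\alpha>4$. There are $c\in(0,1)$ and $C$, depending only on $q,\alpha,K$, such that for $N\le c\,d_\alpha$,*
$$\mathbb P\big(\Omega_{\rm sq}(K)\setminus\Omega_{\rm DM}(C)\big)\le CN^{-c}.$$

The condition on $\alpha$ cannot be weakened.

**Proposition 2.4.** *Let $1<r<\infty$, $2\le\alpha\le4$ and $J=\emptyset$. For every $d$ there is a symmetric $X$ satisfying (2.1) with an absolute constant $L$, such that $d_*\sim_rd$, the event $\Omega_{\rm sq}(C_r)$ always holds, and*
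$$\mathbb P(\mathbb X^\top\text{ is injective})\le\exp\big(-cN(N-1)/d^{\alpha/2}\big).$$

Take $N$ to be any fixed small multiple of $d_*$. The failure probability then tends to one if $\alpha<4$, and stays bounded away from zero if $\alpha=4$.

### 2.1. Sufficient conditions for benign overfitting

Consider a sequence of problems indexed by $N\to\infty$, with $q$, $\alpha>4$, $K$, $L$ and $M$ fixed.

- $(A_1)$ *Noise.* $\mathbb E\xi^4\le M$. Moreover, either $\xi$ is symmetric, or $X_J$ is independent of $X_{J^c}$.
- $(A_2)$ *Design.* The covariance $\Sigma_J$ of $X_J$ is invertible, (2.1) holds for $t\in\mathbb R^J$, and $\mathbb P(\Omega_{\rm sq}(K))\to1$.
- $(A_3)$ *Sample size.* $N\le c\,d_\alpha$, with $c$ from Corollary 2.3.

**Theorem 2.5.** *Grant $(A_1)$–$(A_3)$ and suppose that*
$$\delta_N:=\Big(\frac{|J|+1}N\Big)^{1/5}+\|\beta_J^*\|_q\frac{\ell_*}{\sqrt N}+\|\Sigma^{1/2}\beta^*_{J^c}\|_2\longrightarrow0 .$$
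*Then*
$$\|\Sigma^{1/2}(\hat\beta-\beta^*)\|_2=O_{\mathbb P}\Big(\delta_N^{1/\max\{2,q\}}+\sigma_\xi\sqrt{N/d_*}\Big).$$
*In particular, $\hat\beta$ overfits benignly if also $N\sigma_\xi^2/d_*\to0$.*

These are the four limit conditions that [ALSS] obtains under convex concentration and independence of the blocks. We do not claim that the rate is optimal. Nor do we recover the refinement in [ALSS] that replaces $d_*$ by a larger effective rank when the coordinates are independent.

### 2.2. Comparison with the literature

**The Euclidean case.** For $r=2$, Theorem 2.2 is essentially due to Guédon, Litvak, Pajor and Tomczak-Jaegermann [GLPT]. The upper estimate under $2+\varepsilon$ moments goes back to Tikhomirov [Ti]. Such estimates were applied to kernel regression in [GLS]. The proofs work with the Gram matrix and rely on its bilinearity. The new content of Theorem 2.2 is the case $r\ne2$.

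**Other norms.** The non-Gaussian embeddings of [MT, BM] use sub-Gaussian matrices. For independent entries, operator norm estimates under weak integrability appear in [PT].

For independent vectors in a 2-smooth space, the method of Guédon and Rudelson [GR] bounds $\|\Gamma\|$ with an extra factor $\sqrt{\log N}$. Talagrand [Ta] removed such a factor for random subfamilies of a fixed finite family, when the sampling rate is smaller than the critical one by a power of the size of the family. He deduced Bourgain's theorem [B]. Theorem 4.1 has no logarithm and applies to arbitrary distributions and every $N$.

**Comparison with [ALSS].** In the independent case, Section 8 of that paper uses $\max\{4,2r\}$ moments or more, and loses logarithms when $q>2$. In the log-concave case it assumes a diagonal covariance and loses logarithms. By Proposition 2.6 below, Corollary 2.3 covers all three scenarios without these losses, with $\max\{4,r+2\}+\varepsilon$ moments in the independent case. Our probability bound is only polynomial, so for light tails it is weaker than theirs.

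### 2.3. Examples of designs

Discard any features of variance zero. For $j\in J^c$ and $s\ge1$, put
$$R=\Big(\sum_{j\in J^c}\Sigma_{jj}^{r/2}\Big)^{1/r},\qquad\pi_j=\frac{\Sigma_{jj}^{r/2}}{R^r},\qquad Z_s(x)=\Big(\sum_{j\in J^c}\pi_j\big|x_j/\sqrt{\Sigma_{jj}}\big|^s\Big)^{1/s}.$$
Jensen's inequality gives $\ell_*\sim_rR$. Compare the $L_r(\pi)$ and $L_2(\pi)$ norms, and use Minkowski's inequality in $L_{r/2}(\pi)$, which is reversed for $r<2$. For the rows $X_i$ of $\mathbb X_{J^c}$ and unit $\lambda$, this gives
$$R\min_iZ_{\min\{r,2\}}(X_i)\le\operatorname{sq}(\lambda)\le R\max_iZ_{\max\{r,2\}}(X_i).\tag{2.2}$$
So $\Omega_{\rm sq}$ can be verified one sample at a time.

**Proposition 2.6.** *Suppose that one of the following holds.*

*(a) $X_{J^c}$ is a linear image of an isotropic vector $\zeta$ such that $\mathbb P(|f(\zeta)-\mathbb Ef(\zeta)|\ge u)\le2e^{-u/M}$ for all convex 1-Lipschitz $f$ and all $u>0$. In this case take $\alpha=5$.*

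*(b) $X_{J^c}$ has independent coordinates whose $L_\alpha$ norms are at most $M$ times their $L_2$ norms, for some $\alpha>\max\{4,r+2\}$.*

*Then (2.1) holds on $\mathbb R^{J^c}$, and $\mathbb P(\Omega_{\rm sq}(K))\ge1-Cd_*^{-c}$ for $N\le d_*$. The constants depend only on $r,\alpha,M$.*

Case (a) includes convex concentration. It includes every log-concave vector by the recent proofs of the Kannan–Lovász–Simonovits conjecture [SZ, BKL], which give (a) with an absolute $M$. These preprints are used nowhere else in this paper.

**Example 2.7 (trigonometric features).** Let $U$ be uniform on $[0,2\pi]$. Take the features $\sqrt2\cos(jU)$ and $\sqrt2\sin(jU)$ for $j\le k$ as the block $J$. Take the same features for $k<j\le k+m$, multiplied by $s>0$, as the block $J^c$. Fix $k$, a signal $\beta^*\in\mathbb R^J$, and a symmetric noise with a fourth moment.

Since $\cos^2+\sin^2=1$, (2.2) shows that $\Omega_{\rm sq}(C_r)$ always holds, and $\ell_*\sim_rsm^{1/r}$. Fix $\alpha>4$ with $\alpha\ge r$. For $t\in\mathbb R^{J^c}$, the Hausdorff–Young inequality gives
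$$\|\langle X,t\rangle\|_{L_\alpha}\lesssim s\|t\|_{\alpha'}\lesssim sm^{1/r-1/\alpha}\|t\|_q .$$
Thus $d_\alpha\gtrsim m^{2/\alpha}$, and overfitting is benign whenever $s^2m^{2/r}\ll N\ll m^{2/\alpha}$. For $q<4/3$ we may take $\alpha=r$, and the upper limit is then the Gaussian dimension $d_*\sim m^{2/r}$.

### 2.4. Overview of the proof of Theorem 2.2

Polynomial tails do not support a union bound over a net of the sphere. They do support a union bound on the *number* of samples on which a functional is large. We call such samples outliers.

For the upper bound, we add the terms $\lambda_iX_i$ in order of decreasing $|\lambda_i|$, and skip the outliers of a functional determined by the previous terms. The accepted terms obey the same estimate as a martingale. The skipped terms carry at most a fraction $\theta<1$ of $\|\lambda\|_2^2$, so they can be absorbed into $\|\Gamma\|$.

For the lower bound no term can be skipped. When $r\le2$, we first treat vectors whose coordinates live on one scale. Then we freeze the $k$ largest coordinates of $\lambda$ and minimize the norm over the others. These problems are nested and have sparse approximate solutions, and 2-convexity adds up the contributions of the scales. When $r>2$, we bound the norm from below by a Euclidean seminorm built from boundedly many samples.

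## 3. Proof of Theorem 2.5

By Corollary 2.3 we may work on $\Omega_{\rm DM}(C)$. Define a norm on $\mathbb R^N$ by
$$F(\mu)=\ell_*\min\{\|\nu\|_q:\ \mathbb X_{J^c}\nu=\mu\}.$$
As in [ALSS], duality gives $C^{-1}\|\mu\|_2\le F(\mu)\le C\|\mu\|_2$. Let $b=\max\{2,q\}$. Apply 2-convexity (if $q\le2$) or Clarkson's inequality (if $q\ge2$) to the minimizers for $x+h$ and $x-h$. This gives
$$F(x)^b+c_qF(h)^b\le\tfrac12\big(F(x+h)^b+F(x-h)^b\big).\tag{3.1}$$

Put $k=|J|$, $\mathbb Y=\mathbb X_J\Sigma_J^{-1/2}$ and $V=\operatorname{Range}(\mathbb Y)$. Let $\boldsymbol\xi$ be the noise vector. For i.i.d. isotropic rows satisfying (2.1), the smallest singular value of $\mathbb Y$ is at least $c\sqrt N$ with probability tending to one when $k/N\to0$ [KM].

*Step 1: moving along $V$ barely reduces the cost of the noise.* We claim that
$$\min_{v\in V}F(\boldsymbol\xi+v)\ge F(\boldsymbol\xi)-O_{\mathbb P}(\delta_N\sqrt N).\tag{3.2}$$
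For any $x$, a minimizer of $F(x+v)$ over $V$ satisfies $\|v\|_2\le2C^2\|x\|_2$.

Suppose that the blocks are independent. Let $g$ be a subgradient of $F$ at $\boldsymbol\xi$. It is independent of $\mathbb Y$ and $\|g\|_2\le C$, so conditionally $\mathbb E\|\mathbb Y^\top g\|_2^2\le C^2k$. The projection of $g$ onto $V$ therefore has length $O_{\mathbb P}(\sqrt{k/N})$, and (3.2) follows.

Suppose that the noise is symmetric. Let $T=(N/(k+1))^{1/5}$, and let $\boldsymbol\xi'$ keep only the coordinates of modulus at most $T$. Then $\mathbb E\|\boldsymbol\xi-\boldsymbol\xi'\|_2^2\le MN/T^2$. Condition on $\mathbb X$ and on the moduli of the noise, so that only independent signs remain. By symmetry and convexity, $\mathbb EF(\boldsymbol\xi'+v)\ge\mathbb EF(\boldsymbol\xi')$ for each $v$. Talagrand's concentration inequality for convex Lipschitz functions of signs [LT] gives
$$\mathbb P\big(|F(\boldsymbol\xi'+v)-\mathbb EF(\boldsymbol\xi'+v)|>\sqrt N/T\big)\le C'e^{-cN/T^4}=C'e^{-c(k+1)T}.$$
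The ball of radius $2C^2T\sqrt N$ in $V$ has a $\sqrt N/T$-net containing $0$ with at most $(C'T^2)^k$ points. Since $T\to\infty$, a union bound proves (3.2).

*Step 2: the estimation part.* Let $v=\mathbb X_J(\beta_J^*-\hat\beta_J)$ and $z=\mathbb X_{J^c}\beta^*_{J^c}$. Markov's inequality gives $\|z\|_2=O_{\mathbb P}(\delta_N\sqrt N)$. Compare $\hat\beta$ with the best interpolant that equals $\beta^*_J$ on $J$:
$$F(\boldsymbol\xi+z+v)\le\ell_*\|\hat\beta_{J^c}\|_q\le\ell_*\|\beta_J^*\|_q+F(\boldsymbol\xi+z).\tag{3.3}$$
Hence $F(\boldsymbol\xi+v)\le F(\boldsymbol\xi)+O_{\mathbb P}(\delta_N\sqrt N)$. Now use (3.1) with $x=\boldsymbol\xi+v/2$ and $h=v/2$, and bound $F(x)$ from below by (3.2). Since $F(\boldsymbol\xi)=O_{\mathbb P}(\sqrt N)$, we get $F(v)^b=O_{\mathbb P}(\delta_NN^{b/2})$. Therefore
$$\|\Sigma^{1/2}(\hat\beta_J-\beta^*_J)\|_2=O_{\mathbb P}(\delta_N^{1/b}).$$

*Step 3: the noise absorption part.* By (3.3) and $N\le d_*$,
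$$\|\Sigma^{1/2}\hat\beta_{J^c}\|_2\le d_*^{-1/2}\ell_*\|\hat\beta_{J^c}\|_q=O_{\mathbb P}\big(\sigma_\xi\sqrt{N/d_*}+\delta_N\big).$$
Also $\|\Sigma^{1/2}\beta^*_{J^c}\|_2\le\delta_N$. The triangle inequality finishes the proof. $\square$

## 4. Dvoretzky–Milman type results

We repeatedly use that, for $\kappa,x\in(0,1]$,
$$\sum_{k=1}^N\Big(\frac x4\Big(\frac kN\Big)^\kappa\Big)^k\le xN^{-\kappa}\sum_{k\ge1}k4^{-k}\le xN^{-\kappa}.\tag{4.1}$$

### 4.1. Upper bounds

**Theorem 4.1.** *Grant Assumption 2.1 with $\alpha>2$. There are $\kappa,C>0$, depending only on $\alpha$, such that for every $u\ge1$ each of the following holds with probability at least $1-u^{-2}N^{-\kappa}$.*

1. *If $E$ is 2-smooth with constant $S$, then $\|\Gamma\|\le C\big(S\max_i\|X_i\|+u\sigma\sqrt N\big)$.*
2. *If $E=\ell_r^m$ with $1\le r<\infty$, then $\|\Gamma\|\le C\big(\sqrt r\,\max_{S^{N-1}}\operatorname{sq}+u\sigma\sqrt N\big)$.*

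Choose $\kappa\in(0,\frac12)$ and $\theta,\varepsilon\in(0,1)$, depending only on $\alpha$, such that
$$\theta\alpha(\tfrac12-\kappa)\ge1+2\kappa,\qquad(1+2\varepsilon)\sqrt\theta<1 .$$
Let $\Lambda$ be the set of $\lambda$ with $\|\lambda\|_2\le1+2\varepsilon$ whose coordinates all have the form $\pm\varepsilon N^{-1/2}(1+\varepsilon)^n$, with $n\ge0$ an integer. Rounding the moduli upwards and taking all signs shows that $B_2^N\subset\operatorname{conv}\Lambda$.

A *strategy* is a Borel map from finite sequences in $E$ to $B_{E^*}$. Fix one, and let $\tau_k=B\sigma(N/k)^{1/2-\kappa}$ with $B\ge1$. Given $\lambda\in\Lambda$, list the indices as $i_1,\dots,i_N$ by decreasing $|\lambda_i|$, breaking ties by index. At step $k$, apply the strategy to the sequence of terms $\lambda_iX_i$ accepted so far, obtaining a functional $t_k$. Accept $i_k$ if $|t_k(X_{i_k})|\le\tau_k$, and reject it otherwise.

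**Lemma 4.2.** *Let $B=B_0u$ with $B_0=B_0(\alpha)$ large enough. With probability at least $1-u^{-2}N^{-\kappa}$, for all $\lambda\in\Lambda$ and all $k\le N$, at most $\theta k$ of the first $k$ indices are rejected.*

*Proof.* The first $k$ steps depend on $\lambda$ only through its restriction to $\{i_1,\dots,i_k\}$. We count these restrictions.

The exponents satisfy $\sum_{j\le k}(1+\varepsilon)^{2n_j}\le9N/\varepsilon^2$. By the arithmetic–geometric mean inequality, $\sum_jn_j\le k\bar n$ with $\bar n=C_\varepsilon\log(eN/k)$. So there are at most $(e(1+\bar n))^k$ choices of exponents. Including supports and signs, there are at most $(C_1(N/k)^{1+\kappa})^k$ restrictions, with $C_1=C_1(\alpha)$.

Fix a restriction. At step $j\le k$, the vector $X_{i_j}$ is independent of the past. By Markov's inequality, it is rejected with conditional probability at most
$$p_k=B^{-\alpha}(k/N)^{\alpha(1/2-\kappa)} .$$
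More than $\theta k$ rejections therefore have probability at most $2^kp_k^{\theta k}$. The total failure probability is at most $\sum_k\big(2C_1B^{-\alpha\theta}(k/N)^\kappa\big)^k$. Since $\alpha\theta\ge2$, the claim follows from (4.1). $\square$

The accepted terms are estimated by pathwise forms of martingale inequalities, in the spirit of [BeS, RS].

*Proof of Theorem 4.1.* Work on the event of Lemma 4.2. Fix $\lambda\in\Lambda$ with accepted set $I$. Since $|\lambda_{i_k}|$ is nonincreasing, summation by parts gives $\|\lambda_{I^c}\|_2^2\le\theta\|\lambda\|_2^2$. Therefore
$$\|\Gamma\|\le\max_{\lambda\in\Lambda}\|\Gamma\lambda_I\|+(1+2\varepsilon)\sqrt\theta\,\|\Gamma\|,$$
and it suffices to bound $\|\Gamma\lambda_I\|$.

Let $h_k=\lambda_{i_k}X_{i_k}\mathbf 1_{i_k\in I}$ and $x_k=h_1+\dots+h_k$. By the Cauchy–Schwarz inequality,
$$\sum_k|t_k(h_k)|\le3\Big(\sum_k\tau_k^2\Big)^{1/2}\le Q:=3B\sigma\sqrt{N/(2\kappa)}.$$

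*Part 1.* Use the strategy $t_k=t_{x_{k-1}}$. Combining 2-smoothness with $\|x-h\|^2\ge\|x\|^2-2\|x\|t_x(h)$ gives
$$\|x_k\|^2\le\|x_{k-1}\|^2+2\|x_{k-1}\|\,t_k(h_k)+2S^2\|h_k\|^2 .$$
So $W=\max_k\|x_k\|$ satisfies $W^2\le2WQ+18S^2\max_i\|X_i\|^2$. Hence $W\le2Q+5S\max_i\|X_i\|$.

*Part 2.* For $r\ge2$, apply Part 1 and note that $\|X_i\|_r=\operatorname{sq}(e_i)$.

Let $1\le r<2$. For $z,d\in\mathbb R^3$,
$$|z+d|^r-|z|^r-r|z|^{r-2}\langle z,d\rangle\le6|d|^2\max\{|z|,|d|\}^{r-2},$$
with undefined terms read as zero. For $|d|\le|z|$ this follows from the concavity of $v\mapsto v^{r/2}$, and for $|d|>|z|$ from the triangle inequality.

Take $z=(x,s,0)$ with $s\ge0$, and $d=(h,0,h)$. The right side is at most $17h^2(s^2+h^2)^{r/2-1}$. Using concavity again,
$$\big((x+h)^2+s^2+h^2\big)^{r/2}\le(x^2+s^2)^{r/2}+r(x^2+s^2)^{r/2-1}xh+34\big((s^2+h^2)^{r/2}-s^r\big).\tag{4.2}$$

Put $s_k=(\sum_{j\le k}h_j^2)^{1/2}$ and $W_k=\|(x_k^2+s_k^2)^{1/2}\|_r$. Use the strategy
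$$t_{k+1}=W_k^{1-r}(x_k^2+s_k^2)^{r/2-1}x_k,$$
which has dual norm at most one. Summing (4.2) over coordinates and steps, $W=\max_kW_k$ satisfies
$$W^r\le2W^{r-1}Q+34\|s_N\|_r^r .$$
Since $\|s_N\|_r\le W$ and $\|s_N\|_r\le\operatorname{sq}(\lambda)$, we conclude that $\|x_N\|_r\le W\le2Q+34\operatorname{sq}(\lambda)$. $\square$

The theorem fails for $\alpha=2$. If the $X_i$ are uniform on the basis of $\ell_2^N$, then $\sigma\sqrt N=\|X_i\|=1$. But $\|\Gamma\|^2$ is the largest multiplicity in the sample, which tends to infinity.

**Remark 4.3 (Bourgain's $\Lambda(p)$ theorem [B]).** Let $\varphi_1,\dots,\varphi_n$ be orthonormal functions on a probability space, bounded by one, and let $r>2$. Draw the $X_i$ uniformly among them, in $L_r$. By the Hausdorff–Young inequality, Assumption 2.1 holds with $\alpha=r$ and $\sigma=n^{-1/r}$. For $N=\lceil n^{2/r}\rceil$, Theorem 4.1 gives $\|\Gamma\|\le C_r$ with positive probability. No function is then drawn more than $C_r^2$ times. So the $L_r$ and $L_2$ norms are equivalent on the span of at least $c_rn^{2/r}$ of the functions.

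### 4.2. Lower bounds, part I: counting outliers

From now on $\alpha>4$. Choose new parameters $\kappa\in(0,\frac12)$ and $\theta\in(\frac12,1)$, depending only on $\alpha$, such that $\gamma=\alpha(\frac12-\kappa)$ satisfies
$$\theta(\gamma-1)\ge1+5\kappa .\tag{4.3}$$
In particular $\gamma\ge2+5\kappa$. For $\varepsilon\in(0,1)$, put $\varepsilon_k=\varepsilon(k/N)^\kappa$.

Call $i$ a *$k$-outlier* of $t\in B_{E^*}$ if $|t(X_i)|>\varepsilon_k/\sqrt k$. For fixed $t$, this has probability at most
$$p_k=\rho\,(k/N)^\gamma,\qquad\rho=(\sigma\sqrt N/\varepsilon)^\alpha .$$
We always choose $\varepsilon$ first, and then make $\rho$ small through the bound on $\sigma\sqrt N$.

For $|I|\le k\le N$, fix an $\varepsilon_k$-net $\mathcal N_{k,I}\subset B_2^I$ with at most $(3/\varepsilon_k)^k$ points. For given $k$, the number of pairs $(I,a)$ with $a\in\mathcal N_{k,I}$ is at most
$$\big(3e\varepsilon^{-1}(N/k)^{1+\kappa}\big)^k.\tag{4.4}$$

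**Lemma 4.4.** *Fix $n\ge0$. Attach to each triple $(k,I,a)$ at most $k^n$ elements of $B_{E^*}$, each a measurable function of $(X_i)_{i\in I}$. If $\rho\le\rho_0(\alpha,\varepsilon,n)$, then with probability at least $1-N^{-\kappa}$, every such functional has at most $\theta k$ $k$-outliers outside its set $I$.*

*Proof.* Condition on $(X_i)_{i\in I}$ and let $j=\lfloor\theta k\rfloor+1$. A given functional fails with probability at most
$$\binom Njp_k^j\le\big(2e\rho(k/N)^{\gamma-1}\big)^{\theta k}.$$
Multiply by (4.4) and by $k^n\le2^{nk}$, then apply (4.3) and (4.1). $\square$

### 4.3. Lower bounds, part II: 2-convex spaces

**Theorem 4.5.** *Let $E$ be 2-convex with constant $D$, and let $\alpha>4$ and $A\ge1$. There is $c=c(\alpha,D,A)>0$ with the following property. Under Assumption 2.1 with $\sigma\sqrt N\le c$, outside an event of probability at most $2N^{-\kappa}$, the conditions*
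$$\min_i\|X_i\|\ge1,\qquad\|\Gamma\|\le A\tag{4.5}$$
*imply that $\|\Gamma\lambda\|\ge c\|\lambda\|_2$ for all $\lambda$.*

Call $\Delta\in\mathbb R^N$ *flat* if $\|\Delta\|_2\ge\frac1{20}\sqrt{|\operatorname{supp}\Delta|}\,\|\Delta\|_\infty$.

**Lemma 4.6 (flat vectors).** *There are $c_1\in(0,1)$ and $\varepsilon_*>0$, depending only on $\alpha,D,A$, such that the following holds for $\varepsilon\le\varepsilon_*$. Under (4.5), on the event of Lemma 4.4 for the functionals $t_{\Gamma a}$, every flat $\Delta$ satisfies $\|\Gamma\Delta\|\ge c_1\|\Delta\|_2$.*

*Proof.* Normalize so that $\|\Delta\|_\infty=1$. Let $s=|\operatorname{supp}\Delta|$ and $g(k)=\max_{|I|\le k}\|\Gamma\Delta_I\|$.

By 2-convexity, signs can be chosen one at a time so that $\|\sum\pm\Delta_iX_i\|\ge\|\Delta\|_2/D$. Hence $g(s)\ge\sqrt s/(40D)$. Put $\delta=1/(80DA)$. Then $g(k)\le A\sqrt k\le\sqrt s/(80D)$ for $k\le\delta^2s$.

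Now let $\delta^2s<k\le s$, and let $I$ attain $g(k)$. Choose $a\in\mathcal N_{k,I}$ within $\varepsilon_k$ of $\Delta_I/\sqrt k$. Let $t=t_{\Gamma a}$, and let $O$ be its set of $k$-outliers outside $I$. Then
$$g(k)-2A\varepsilon\sqrt k\le t(\Gamma\Delta_I)=t(\Gamma\Delta)-t(\Gamma\Delta_O)-\sum_{i\notin I\cup O}\Delta_it(X_i).$$
The last sum has modulus at most $s\varepsilon/\sqrt k$, and $|O|\le\theta k$. Thus
$$g(k)\le g(\lfloor\theta k\rfloor)+\|\Gamma\Delta\|+(2A+\delta^{-1})\varepsilon\sqrt s .$$
Starting from $k=s$, at most $n_0=\lceil2\log\delta/\log\theta\rceil$ iterations reach $k\le\delta^2s$. So
$$\frac{\sqrt s}{80D}\le n_0\big(\|\Gamma\Delta\|+(2A+\delta^{-1})\varepsilon\sqrt s\big).$$
For small $\varepsilon$, this gives the claim with $c_1=1/(160Dn_0)$. $\square$

For $|I|=k$, $a\in B_2^I$ and $0\le b\le k^{-1/2}$, consider the box
$$\mathcal B(I,a,b)=\{\mu\in\mathbb R^N:\ \mu_I=a,\ \|\mu_{I^c}\|_\infty\le b\}.$$

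**Lemma 4.7 (sparse approximate minimizers).** *If $\rho\le\rho_1(\alpha,\varepsilon)$, the following holds outside an event of probability at most $N^{-\kappa}$. If $\|\Gamma\|\le A$, then every box $\mathcal B(I,a,b)$ contains a vector $\nu$, with at most $k$ nonzero coordinates outside $I$, such that*
$$\|\Gamma\nu\|\le\|\Gamma\mu\|+20A\varepsilon_k$$
*for every $\mu$ in the box with at most $9k$ nonzero coordinates outside $I$.*

*Proof.* Assume first that $a\in\mathcal N_{k,I}$ and that $b\sqrt k$ is an integer multiple of $\varepsilon_k$.

*Step 1: a thresholded subgradient descent.* Let $T=\lceil\varepsilon_k^{-2}\rceil$, $\eta=\varepsilon_k/A$ and $\mu_0=a$. In round $s=0,\dots,T-1$, let $t_s=t_{\Gamma\mu_s}$. Set $g_s(i)=t_s(X_i)$ if $i\notin I$ is a $k$-outlier of $t_s$, and $g_s(i)=0$ otherwise. Let $\mu_{s+1}$ be the Euclidean projection of $\mu_s-\eta g_s$ onto the box.

Say that $i$ is *activated* in the first round with $g_s(i)\ne0$. The projection acts coordinatewise, so outside $I$ the iterates are supported on activated indices.

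*Step 2: fewer than $k$ indices are activated.* Fix disjoint sets $H_0,\dots,H_{T-1}\subset I^c$ of total size $k$. Consider the modified descent in which $g_s$ is set to zero outside $H_0\cup\dots\cup H_s$. Its $s$-th iterate depends only on the $X_i$ with $i\in I\cup H_0\cup\dots\cup H_{s-1}$.

Consider the event that, for every $s$, all indices in $H_s$ are $k$-outliers of the $s$-th functional of the modified descent. By successive conditioning, it has probability at most $p_k^k$.

If the true descent activates $k$ indices, group the first $k$ of them by round. The two descents have the same iterates up to the start of the last of these rounds. So the event above occurs for this grouping.

There are at most $\binom NkT^k$ groupings and at most $2/\varepsilon_k$ values of $b$. By (4.4), the probability that some descent at level $k$ activates $k$ indices is at most
$$\big(C\varepsilon^{-4}\rho\,(k/N)^{\gamma-2-4\kappa}\big)^k .$$
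For small $\rho$, (4.1) bounds the sum over $k$ by $N^{-\kappa}$. We exclude this event.

*Step 3: accuracy.* Let $\mu$ be as in the statement. Then $\|\mu-\mu_0\|_2^2\le9$ and $\|g_s\|_2\le\|\Gamma\|\le A$. Summing the usual inequality
$$\|\mu_{s+1}-\mu\|_2^2\le\|\mu_s-\mu\|_2^2-2\eta\langle g_s,\mu_s-\mu\rangle+\eta^2A^2$$
gives $T^{-1}\sum_s\langle g_s,\mu_s-\mu\rangle\le5A\varepsilon_k$.

The vector $\mu_s-\mu$ vanishes on $I$ and has $\ell_1$ norm at most $10\sqrt k$. Therefore
$$\|\Gamma\mu_s\|-\|\Gamma\mu\|\le t_s\big(\Gamma(\mu_s-\mu)\big)\le\langle g_s,\mu_s-\mu\rangle+10\varepsilon_k .$$
So the average $\nu$ of $\mu_0,\dots,\mu_{T-1}$ satisfies the conclusion with $15A\varepsilon_k$.

*Step 4: general boxes.* Replace $a$ by a nearby net point and round $b$ down. Each competitor $\mu$ is within $4\varepsilon_k$ of a competitor in the new box. Restoring $a$ in the resulting $\nu$ moves it by at most $\varepsilon_k$ and puts it in the original box. The additional error is at most $5A\varepsilon_k$. $\square$

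We now sum over scales, as in the classical lower estimate for martingales in uniformly convex spaces [P].

*Proof of Theorem 4.5.* Assume (4.5) and work on the events of Lemmas 4.6 and 4.7. Let $\lambda$ be a unit vector, labelled so that $|\lambda_1|\ge\dots\ge|\lambda_N|$.

For each $k=4^l\le N$, let $\mathcal B_k=\mathcal B([k],\lambda_{[k]},|\lambda_k|)$. These boxes decrease with $k$, and all contain $\lambda$. Let $\nu_k\in\mathcal B_k$ be given by Lemma 4.7, and put $v_k=\Gamma\nu_k$. Since $\|\nu_k\|_2^2\le2$, we have $\|v_k\|\le\sqrt2A$.

Suppose that $4k\le N$. The midpoint of $\nu_k$ and $\nu_{4k}$ lies in $\mathcal B_k$ and has at most $8k$ nonzero coordinates outside $[k]$. Lemma 4.7 gives
$$\|v_k\|^2\le\big\|\tfrac12(v_k+v_{4k})\big\|^2+60A^2\varepsilon_k .$$
By 2-convexity,
$$\|v_{4k}\|^2-\|v_k\|^2\ge\frac{\|v_{4k}-v_k\|^2}{2D^2}-120A^2\varepsilon_k.\tag{4.6}$$

Let $m_l=4^l\lambda_{4^l}^2$, so that $\sum_lm_l\ge\frac13$. Call $l$ *good* if $l=0$ or $m_l\ge m_{l-1}/4$. The other indices carry at most a quarter of the sum, so
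$$\sum_{l\text{ good}}m_l\ge\tfrac14 .$$

Let $l\ge1$ be good. Put $k=4^{l-1}$ and $\Delta=\nu_{4k}-\nu_k$. Then $|\operatorname{supp}\Delta|\le8k$ and $\|\Delta\|_\infty\le2|\lambda_k|\le8|\lambda_{4k}|$. Moreover, $\Delta_j=\lambda_j$ for at least $2k$ indices $j\in(k,4k]$, so
$$\|\Delta\|_2^2\ge2k\lambda_{4k}^2=m_l/2 .$$
Thus $\Delta$ is flat, and Lemma 4.6 gives $\|v_{4k}-v_k\|^2\ge c_1^2m_l/2$. The vector $\nu_1$ has at most two nonzero coordinates, so it is flat too, and $\|v_1\|^2\ge c_1^2m_0$.

Let $k_*$ be the largest power of $4$ not exceeding $N$. The errors $\varepsilon_k$ form a geometric sequence, so summing (4.6) yields
$$\|v_{k_*}\|^2\ge\frac{c_1^2}{16D^2}-C_\alpha A^2\varepsilon .$$
Finally, $N<4k_*$, so $\lambda$ itself is a competitor in $\mathcal B_{k_*}$. Hence $\|\Gamma\lambda\|\ge\|v_{k_*}\|-20A\varepsilon$. Since $c_1$ does not depend on $\varepsilon$, we conclude by taking first $\varepsilon$ and then $\rho$ small. $\square$

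### 4.4. Lower bounds, part III: proof of Theorem 2.2

Normalize so that $\ell=1$, and assume that $1\le\operatorname{sq}\le K$ on the sphere. By Theorem 4.1, we may assume $\|\Gamma\|\le A$ for some $A=A(r,\alpha,K)\ge1$. This is the upper estimate. Since $\|X_i\|_r=\operatorname{sq}(e_i)\ge1$, Theorem 4.5 gives the lower estimate for $1<r\le2$. It remains to treat $r>2$.

*Step 1: a Euclidean seminorm depending on few samples.* For unit $\lambda$, the vector $f_\lambda=\sum_i\lambda_i^2X_i^2$ has $\ell_{r/2}$ norm at least $1$. It is a convex combination of vectors of norm at most $K^2$.

We use Maurey's sampling argument. Draw $n$ indices independently with probabilities $\lambda_i^2$. Since $\ell_{r/2}$ has type $\min\{r/2,2\}>1$ [LT], there is $n=n(r,K)$ such that some outcome $\mathbf i\in[N]^n$ satisfies
$$\|f_{\mathbf i}-f_\lambda\|_{r/2}\le\tfrac14,\qquad f_{\mathbf i}=\frac1n\sum_{s\le n}X_{i_s}^2 .$$
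Let $w\ge0$ be the norming functional of $f_{\mathbf i}$ in $\ell_{r/2}$, and put $\langle x,y\rangle_{\mathbf i}=\sum_jw_jx_jy_j$. Then
$$|\langle x,y\rangle_{\mathbf i}|\le\|x\|_r\|y\|_r,\qquad\sum_i\lambda_i^2\langle X_i,X_i\rangle_{\mathbf i}\ge\tfrac12.\tag{4.7}$$

*Step 2: the off-diagonal terms.* We adapt the alternating reduction of supports from [GLPT]. Work on the event of Lemma 4.4 for the functionals $\langle\Gamma a,\cdot\rangle_{\mathbf i}/\|\Gamma a\|_r$ with $\mathbf i\in I^n$, read as zero if $\Gamma a=0$. Put $k_0=4n/(1-\theta)$ and $\theta'=(1+\theta)/2$. Fix any $\mathbf i\in[N]^n$.

Let $a,b\in B_2^N$ have disjoint supports of size at most $k$, where $k_0<k\le N$. Let $I$ consist of $\operatorname{supp}a$ and the entries of $\mathbf i$, and let $k'=\min\{k+n,N\}$. Approximate $a$ by a point of $\mathcal N_{k',I}$. Let $O$ be the set of $k'$-outliers outside $I$ of the corresponding functional.

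The vector $b'=b_{I\cup O}$ has at most $n+\theta(k+n)\le\theta'k$ nonzero coordinates, and
$$|\langle\Gamma a,\Gamma(b-b')\rangle_{\mathbf i}|\le A^2\varepsilon_{k'}+A\|b\|_1\frac{\varepsilon_{k'}}{\sqrt{k'}}\le4A^2\varepsilon_k .$$
Reduce $a$ against $b'$ in the same way. Starting from $k=N$, repeat until both supports have size at most $k_0$. The errors decay geometrically, and the final vectors are restrictions of the initial ones. Hence, for all disjointly supported $a,b\in B_2^N$,
$$|\langle\Gamma a,\Gamma b\rangle_{\mathbf i}|\le A^2k_0\|a\|_\infty\|b\|_\infty+C_\alpha A^2\varepsilon .$$

The sum $\sum_{i\ne j}\lambda_i\lambda_j\langle X_i,X_j\rangle_{\mathbf i}$ is four times the average of $\langle\Gamma\lambda_H,\Gamma\lambda_{H^c}\rangle_{\mathbf i}$ over all $H\subset[N]$. With (4.7), this gives
$$\|\Gamma\lambda\|_r^2\ge\tfrac12-4A^2k_0\|\lambda\|_\infty^2-4C_\alpha A^2\varepsilon .$$
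For small $\varepsilon$, we get $\|\Gamma\lambda\|_r\ge\frac12$ whenever $\|\lambda\|_\infty\le\eta:=(32A^2k_0)^{-1/2}$.

*Step 3: vectors with a large coordinate.* Condition on $X_i$, and apply the Marcinkiewicz–Zygmund inequality with exponent $\alpha/2$:
$$\mathbb P\Big(\sum_{j\ne i}t_{X_i}(X_j)^2>2N\sigma^2\Big)\le C_\alpha N^{-\alpha/4}.$$
With probability at least $1-C_\alpha N^{1-\alpha/4}$, none of these $N$ events occurs. If $|\lambda_i|>\eta$, then
$$\|\Gamma\lambda\|_r\ge|t_{X_i}(\Gamma\lambda)|\ge\eta-\sigma\sqrt{2N}\ge\eta/2,$$
provided that $c$ is small enough. This completes the proof. $\square$

## Appendix

### A.1. Proof of Proposition 2.4

Let $n=\lceil C_0d^{\alpha/2}\rceil$, with $C_0$ a large absolute constant. There are $y_1,\dots,y_n\in\{\pm1\}^d$ such that, for all $t$,
$$\tfrac12\|t\|_2\le\Big(\frac1n\sum_a\langle y_a,t\rangle^2\Big)^{1/2}\le\Big(\frac1n\sum_a|\langle y_a,t\rangle|^\alpha\Big)^{1/\alpha}\le C\|t\|_2 .$$
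Indeed, a random $n\times d$ sign matrix has smallest singular value at least $\sqrt n/2$ with high probability [V]. By comparison with Gaussians and Chevet's inequality [LT], its expected $\ell_2\to\ell_\alpha$ norm is $O(\sqrt d+n^{1/\alpha})$.

Let $Y=\pm y_a$, with a uniform sign and a uniform index $a$, and set
$$X=\big(2^{-d/r}\langle Y,\omega\rangle\big)_{\omega\in\{\pm1\}^d}.$$
Property (2.1) passes to linear images. By Khintchine's inequality, the map $Y\mapsto X$ embeds $\ell_2^d$ into $\ell_r$ with constants depending only on $r$. So $\ell_*\sim_r\sqrt d$ and $d_*\sim_rd$. The same inequality gives $Z_2(X)\sim_rZ_r(X)\sim_r1$, so $\Omega_{\rm sq}(C_r)$ holds by (2.2).

Injectivity of $\mathbb X^\top$ requires the $N$ sampled indices to be distinct. This has probability at most $\exp(-N(N-1)/(2n))$. $\square$

### A.2. Proof of Proposition 2.6

Property (2.1) follows in case (a) by applying the hypothesis to linear functions. In case (b) it follows from the Marcinkiewicz–Zygmund inequality. In both cases, Hölder's inequality gives $\mathbb EZ_s(X)^s\sim1$ for $s\in\{2,r\}$.

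We may assume that $d_*$ is large. By (2.2) and a union bound, it suffices to show that $Z_s(X)\sim1$ outside an event of probability $Cd_*^{-1-c}$.

Write $X_{J^c}=P\zeta$ with $\zeta$ isotropic. For $\|x\|_2\le1$, the definition of $d_*$ and the Cauchy–Schwarz inequality give
$$Z_r(Px)\le Cd_*^{-1/2},\qquad|(Px)_j|\le\sqrt{\Sigma_{jj}}.\tag{A.1}$$

*(a)* By (A.1), the convex functions $Z_2\circ P$ and $Z_r\circ P$ are $Cd_*^{-1/4}$-Lipschitz. Their means are therefore of order one, and the failure probability is at most $2\exp(-cd_*^{1/4})$.

*(b)* Take $P$ diagonal. Testing (A.1) on $\pi/\|\pi\|_2$ and on the basis vectors gives
$$\|\pi\|_2\le Cd_*^{-1/2},\qquad\|\pi\|_\infty\le Cd_*^{-r/2}.$$
With $a=\alpha/s$, the Marcinkiewicz–Zygmund inequality gives
$$\mathbb E|Z_s(X)^s-\mathbb EZ_s(X)^s|^a\le C\|\pi\|_{\min\{a,2\}}^a .$$
For $s\le2$, this is at most $Cd_*^{-\alpha/4}$. For $s=r>2$, it is at most
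$$C\|\pi\|_\infty^{\min\{a-1,\,a/2\}}\le Cd_*^{-\min\{(\alpha-r)/2,\ \alpha/4\}}.$$
In both cases the power of $1/d_*$ exceeds one, and Markov's inequality finishes the proof. $\square$
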